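# Limited-budget output consensus without exchange of protocol states: order-optimal energy bounds for single-output descriptor agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the energy budget needed for output consensus when protocol states are not exchanged. The agents are identical single-output descriptor systems whose observable part is regular, impulse-free, stabilizable and exponentially unstable. The topology is connected and undirected, may vary arbitrarily fast, and is known only through bounds on its nonzero Laplacian eigenvalues, with ratio $\sigma$. With exchange, a budget independent of $\sigma$ suffices. Without it, for relative degree $r\ge1$, the least budget per unit of squared initial state disagreement that is valid for all network sizes is $\Theta(\sigma^{2r-1})$. The lower bound covers every deterministic causal protocol driven by the weighted sums of relative outputs, even a nonlinear or centralized one. If the weights must be piecewise constant, it covers every locally Lipschitz such protocol. It uses exponentially many agents in $\sigma$, but for first-order agents, trees with $O(\sigma)$ agents already force $\Omega(\sqrt\sigma)$. A periodic linear protocol gives the upper bound without a minimum-phase assumption. If static modes feed the input through to the output, this protocol approaches the centralized minimum energy.

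## I. Introduction

A consensus protocol makes a group of agents agree by using relative information. When the agents are unstable, agreement costs a positive amount of control energy, and a designer needs to know whether a given budget covers it. Xi, Wang, Yang and Yang [1] studied this question for descriptor agents under switching topologies. Their sufficient conditions have dimensions independent of the number of agents and involve only two Laplacian eigenvalues. Their design relies on neighbors exchanging protocol states through the same weights that form the relative outputs.

Protocols fall into two classes according to whether they use such an exchange. With it, observer-type designs handle broad classes of agents [1]–[3]. Without it, designs for time-varying networks usually restrict the agents, for example to minimum-phase ones [4]. Nonlinear adaptive protocols without exchange are also available [5].

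The known energy results concern either unrestricted information or restricted controllers. Thunberg and Hu [6] solved a minimum-energy problem with no prescribed topology. The closest result to ours is by Zhang and Hu [7]. For a Riccati-based static relative-state gain on a fixed graph with eigenvalue ratio $\sigma$, they showed that the energy is at most $\sigma^2/(2\sigma-1)$ times the minimum, and that this factor is attained by their gain. The limitations in [8] concern linear feedback. These results leave room for an adaptive protocol that learns the weights and avoids the loss. To my knowledge, three questions are unanswered:

1. Can nonlinearity, memory or central computation replace the exchange used in [1]?
2. How does the cost of removing it depend on the agent?
3. Do the static modes of a descriptor agent change the answer?

This paper answers them for stabilizable, exponentially unstable single-output agents with noise-free measurements and no prescribed dwell time. For relative degree $r\ge1$, the least budget valid for all network sizes has order $\sigma^{2r-1}$, whereas exchange makes it bounded. For $r=0$, removing the exchange costs nothing.

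The lower bound follows the resisting-oracle method of Nemirovski and Yudin [9], whose closest instance is [10]. Here the oracle must answer in continuous time with Laplacians that have nonnegative weights, and the main step is to construct them. The upper bound alternates estimation and control, as periodic compensators do [11], [12]. Using the plant to carry information is also an established idea; see [13].

## II. Problem description

As in [1], only the observable component of each agent is kept:
$$E\dot x_m=Ax_m+Bu_m,\qquad y_m=Cx_m\in\mathbb R,\qquad m=1,\dots,N .$$
The pair $(E,A)$ is regular and impulse-free, which is Condition (I) of [1]. Hence there are invertible $U_1,U_2$ with
$$U_1EU_2=\operatorname{diag}(I,0),\quad U_1AU_2=\operatorname{diag}(F,I),\quad U_1B=\begin{bmatrix}G\\G_2\end{bmatrix},\quad CU_2=[H,\ H_2].$$
Eliminating the static modes gives, with $D=-H_2G_2$,
$$\dot\xi_m=F\xi_m+Gu_m,\qquad y_m=H\xi_m+Du_m. \tag{1}$$

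**Standing assumption.** $(F,H)$ is observable, $(F,G)$ is stabilizable, and $F$ has an eigenvalue $a+\mathrm i\omega$ with $a>0$.

The relative degree is $r=0$ if $D\ne0$. Otherwise it is the least $r\ge1$ with $HF^{r-1}G\neq0$, which exists by the assumption. After absorbing the input weight of [1] into $B$, the energy is
$$J_{\rm e}=\int_0^\infty|u(t)|^2\,dt .$$

Symbols without an agent index are stacked vectors, on which agent matrices act agent by agent. The projection $\Pi=I-\mathbf 1\mathbf 1^\top/N$ subtracts the mean over agents. Positive constants $c,\bar c$ depend only on (1) and may change from line to line.

A *topology* is a piecewise continuous function $L(t)$ whose values are Laplacians of undirected graphs with nonnegative weights and nonzero eigenvalues in $[\lambda_{\min},\lambda_{\max}]$. The graphs are connected. After rescaling,
$$\Pi\le L(t)\le\sigma\Pi,\qquad \sigma=\lambda_{\max}/\lambda_{\min}.$$
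A *step topology* is one that is piecewise constant with finitely many switches. Agent $m$ measures the $m$th entry of
$$w(t)=L(t)y(t).$$
The weights and the individual differences $y_j-y_m$ are not measured. In this notation the protocol of [1] is
$$E\dot z_m=(A+BK_u)z_m+K_z\big((LCz)_m-w_m\big),\quad u_m=K_uz_m,\quad z_m(0)=0, \tag{2}$$
and $LCz$ is the exchanged signal.

**Definition 1.** An *exchange-free protocol* is a map $u=\Phi(w)$ from locally bounded measurable signals to locally square-integrable ones, such that $u$ on $[0,t)$ depends only on $w$ on $[0,t)$. It is *locally Lipschitz* if for all $T,R$ there is $\ell$ with
$$\sup_{[0,t]}|\Phi(w)-\Phi(w')|\le\ell\sup_{[0,t]}|w-w'|$$
whenever $t\le T$ and $w,w'$ are bounded by $R$.

The map may depend on $N$ and $\sigma$, and each input may depend on the measurement histories of all agents.

**Definition 2.** A protocol *meets the budget* $\gamma$ if the following holds for every topology and every initial state with $|\Pi\xi(0)|\le1$. Closed-loop solutions exist, each extends to $[0,\infty)$, and each satisfies $\Pi y(t)\to0$ and $J_{\rm e}\le\gamma$. The infimum of the budgets met by exchange-free protocols is denoted by $\gamma_N(\sigma)$.

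Initial states are used here in place of the initial outputs of [1]. By Lemma 1 below, no budget based on initial outputs alone exists if some vector in $\ker H$ has an exponentially unstable component.

## III. Problem transformation

This section reduces the budget requirement to a finite-time inequality and then constructs topologies that conceal part of the state.

For $\varepsilon>0$, let $P_\varepsilon$ be the stabilizing solution of
$$F^\top P_\varepsilon+P_\varepsilon F-P_\varepsilon GG^\top P_\varepsilon+\varepsilon I=0.$$
By standard linear-quadratic theory, the feedback $K_\varepsilon=-G^\top P_\varepsilon$ spends at most $v^\top P_\varepsilon v$ from the state $v$. As $\varepsilon\downarrow0$, $P_\varepsilon$ decreases to a solution $P\ge0$ of the equation with $\varepsilon=0$. Put
$$V(\xi)=\xi^\top(\Pi\otimes P)\xi,\qquad\gamma_0=\|P\|.$$
Let $\Pi_+$ be the spectral projection of $F$ for the open right half-plane.

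**Lemma 1.** Any input that achieves $\Pi y\to0$ satisfies $\int_T^\infty|u|^2dt\ge V(\xi(T))$ for all $T\ge0$. Moreover, $v^\top Pv\ge c|\Pi_+v|^2$. In particular, $\gamma_N(\sigma)\ge\gamma_0>0$ for $N\ge2$.

*Proof.* Assume $u\in L^2$ and choose $Z$ with $F+ZH$ Hurwitz. Then
$$\Pi\dot\xi=(F+ZH)\Pi\xi-Z\Pi y+(G+ZD)\Pi u,$$
so $\Pi\xi\to0$. The Riccati equation gives $\dot V\ge-|u|^2$, which proves the first claim.

The input generated by $K_\varepsilon$ from $v$ satisfies $\Pi_+v=-\int_0^\infty e^{-Ft}\Pi_+Gu\,dt$. By Cauchy–Schwarz, $|\Pi_+v|^2\le\bar c\,v^\top P_\varepsilon v$. Let $\varepsilon\downarrow0$. ∎

**Lemma 2.** Let $\Phi$ meet the budget $\gamma$, and put $\Phi_\delta(w)=\sqrt\delta\,\Phi(w/\sqrt\delta)$. Under any topology, every solution on $[0,T]$ with protocol $\Phi_\delta$ and $|\Pi\xi(0)|^2\le\delta$ satisfies
$$\int_0^T|u|^2dt+V(\xi(T))\le\gamma\delta. \tag{3}$$
If $r\ge1$ and $\Phi$ is locally Lipschitz, it suffices that $\Phi$ meet the budget on step topologies.

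*Proof.* Scaling and Lemma 1 give (3).

For the last claim, approximate $L$ uniformly on $[0,T]$ by step topologies. Since $D=0$, the outputs produced by two bounded signals $w,w'$ satisfy
$$|y(t)-y'(t)|\le\ell'\int_0^t\sup_{[0,t']}|w-w'|\,dt'$$
for some $\ell'$. By Picard iteration and Gronwall's inequality, the approximating closed loops have solutions that converge uniformly to the given one. Thus (3) passes to the limit. ∎

The next lemma is a standard observer estimate (compare [3]), included as the benchmark.

**Lemma 3.** With suitable gains, protocol (2) meets a budget independent of $N$ and $\sigma$.

*Proof.* Let $F+GK$ be Hurwitz, and let $Y>0$ solve $FY+YF^\top-2YH^\top HY+I=0$. Take
$$K_u=[K,\ 0]U_2^{-1},\qquad K_z=U_1^{-1}\begin{bmatrix}-YH^\top\\0\end{bmatrix}.$$
Let $\zeta$ be the dynamic part of $z$ and $e=\xi-\zeta$. Then $\dot e=(I\otimes F-L\otimes YH^\top H)e$. Since $L\ge\Pi$,
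$$\frac{d}{dt}e^\top(\Pi\otimes Y^{-1})e\le-e^\top(\Pi\otimes Y^{-2})e .$$
The mean of $\zeta$ stays zero, so $u=K(\Pi\xi-\Pi e)$ and $\Pi\dot\xi=(F+GK)\Pi\xi-GK\Pi e$. Hence $\Pi e$, $\Pi\xi$ and $u$ decay exponentially, with constants independent of $N$ and $\sigma$. ∎

Call $f\in\mathbb R^N$ *$\rho$-spread* if every closed interval of length $3\rho$ contains fewer than $N/4$ of its entries. Sort the entries increasingly, breaking ties by index. For $j=1,\dots,4$, let $Q_j$ consist of the agents with ranks in $((j-1)N/4,\,jN/4]$. Put $s_m=-1$ on $Q_1\cup Q_2$ and $s_m=1$ on $Q_3\cup Q_4$.

Words $\alpha_m\in\{\pm1\}^p$ assigned to the agents are *$\eta$-balanced* if each of the $2^p$ words occurs in each $Q_j$ between $(1-\eta)n_0$ and $(1+\eta)n_0$ times, where $n_0=2^{-p}N/4$.

**Lemma 4.** Let $f$ be $\rho$-spread and the words $\eta$-balanced, with $p\ge1$ and $\eta\le1/(200p)$. For numbers $|b_i|\le\rho$, put
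$$h_m=\sum_{i=1}^pb_i\alpha_{mi},\qquad\beta=\sum_{i=1}^p|b_i|.$$
For every $y$ with $\|y-f-h\|_\infty\le\eta\rho$, there is a Laplacian $L$ with nonnegative weights, continuous in $y$, such that
$$\Pi\le L\le12p\,\Pi,\qquad Ly=2\Pi(f+\beta s). \tag{4}$$

The measurement in (4) does not depend on the words.

*Proof.* Changing signs if necessary, assume $b_i\ge0$. If $m'\in Q_j$ and $m\in Q_{j+2}$, then $[f_{m'},f_m]$ contains more than $N/4$ entries. Hence $f_m-f_{m'}>3\rho$.

Join such a pair when their words differ in exactly one position $i$, with $\alpha_{mi}=-1$ and $\alpha_{m'i}=1$. In that case $y_m-y_{m'}>(1-2\eta)\rho$. Give the edge the weight
$$\frac{2b_i}{n_0(y_m-y_{m'})},$$
and let $L^\circ$ be the resulting Laplacian. Weighted degrees are at most $2p(1+\eta)/(1-2\eta)$, so $0\le L^\circ\le4.1p\,\Pi$.

Up to an error of $2\eta\beta$, the entry $(L^\circ y)_m$ equals
$$\sum_{i:\,\alpha_{mi}=-1}2b_i=\beta-h_m\quad\text{if }s_m=1,\qquad-\sum_{i:\,\alpha_{mi}=1}2b_i=-\beta-h_m\quad\text{if }s_m=-1.$$
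Adding $y$ and applying $\Pi$ gives
$$(\Pi+L^\circ)y=\Pi(f+\beta s)+\psi,\qquad\mathbf 1^\top\psi=0,\qquad\|\psi\|_\infty\le6p\eta\rho\le0.03\rho .$$

It remains to remove $\psi$ exactly. Pair agents in $Q_j$ and $Q_{j+2}$ that have equal words. This gives at least $(1-\eta)N/2$ disjoint pairs whose outputs differ by more than $(3-2\eta)\rho$. Hence $\|\Pi y\|_1\ge N\rho$.

Let $q=\Pi\operatorname{sat}(\Pi y/\rho)$, where $\operatorname{sat}$ clips entries to $[-1,1]$. Then
$$\|q\|_\infty\le2,\qquad q^\top y\ge\|\Pi y\|_1-N\rho/4\ge\tfrac34\|\Pi y\|_1 .$$
Use the symmetric secant correction [14]
$$\Delta=\frac{\psi q^\top+q\psi^\top}{q^\top y}-\frac{\psi^\top y}{(q^\top y)^2}\,qq^\top .$$
It satisfies $\Delta\mathbf 1=0$ and $\Delta y=\psi$. Since $|\psi^\top y|\le\|\psi\|_\infty\|\Pi y\|_1$, its entries have modulus at most
$$13\|\psi\|_\infty/\|\Pi y\|_1<1/(2N).$$
Therefore $\Pi-\Delta$ has negative off-diagonal entries and lies between $\frac12\Pi$ and $\frac32\Pi$. The matrix $L=2(\Pi-\Delta+L^\circ)$ satisfies (4). ∎

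## IV. Lower bounds for exchange-free protocols

Both proofs in this section use the budget only through (3). By Lemma 2, both bounds therefore also apply to locally Lipschitz protocols that are required to work only on step topologies.

**Theorem 1.** If $r\ge1$, then for all $N\ge2$ and $\sigma\ge1$,
$$\gamma_N(\sigma)\ge c\,\min\{\sigma,\ln N\}^{2r-1}.$$

*Proof.* Put $d=\lfloor\min\{\sigma,\ln N\}/20000\rfloor$. By Lemma 1, we may assume that $d$ exceeds any fixed constant depending on (1). Let $\Phi$ meet a budget $\gamma\le d^{2r-1}$, since larger budgets already satisfy the claim. Set
$$p_0=800(d+1),\quad\eta=\frac1{200p_0},\quad T=\Big\lceil\frac ra\ln d\Big\rceil,\quad\rho(t)=e^{at}.$$
Then $12p_0\le\sigma$, $4^{p_0}\le N^{1/8}$ and $T\le d/2$.

*Step 1: a simulated run.* By observability, $a+\mathrm i\omega$ has an eigenvector $v_1+\mathrm iv_2$ with $H(v_1+\mathrm iv_2)=1$. Thus
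$$He^{Ft}v_1=\rho(t)\cos\omega t,\qquad He^{Ft}v_2=\rho(t)\sin\omega t .$$
Let each $\xi_m(0)$ be a sum of $d+1$ blocks. Each block consists of 400 terms $\pm v_1$ and 400 terms $\pm v_2$, with all signs independent and uniform. Put $\delta=2\mathbb E|\xi(0)|^2\le\bar cNd$, and use the protocol $\Phi_\delta$.

We feed the protocol a signal $w$ that is constant between multiples of $N^{-2}$, called grid times. Let $f^j(t)$ be the output vector produced by blocks $1,\dots,j$ and the inputs applied before $t$. Round 1 starts at $t_1=0$. At a grid time $t<T$ in round $j$, proceed as follows.

- If $f^j(t)$ is $\rho(t)$-spread, feed $w=2\Pi(f^j(t)+\beta s)$ until the next grid time. Here $s$ is determined by $f^j(t)$, and $\beta$ is the sum of the moduli of the output coefficients at time $t$ of all signs in blocks $j+1,\dots,d+1$.
- Otherwise end the round and put $t_{j+1}=t$. Stop if $j=d$. If $j<d$, start round $j+1$ and repeat the test at the same time.

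The run also stops at time $T$. By causality it is well defined, and everything up to the end of round $j$ depends only on blocks $1,\dots,j$.

*Step 2: choice of the signs.* For $t\ge t_j$, let $\tilde f^j(t)$ be the output produced by blocks $1,\dots,j$ and only the inputs applied before $t_j$. We claim that some choice of signs has all the following properties.

(a) Whenever a signal is fed in round $j$, the words formed by blocks $j+1,\dots,d+1$ are $\eta$-balanced for $f^j(t)$.

(b) For each round $j$ and grid time $t\in[t_j,T]$, every interval of length $5\rho(t)$ contains fewer than $9N/40$ entries of $\tilde f^j(t)$.

(c) If the run reaches $T$, every interval of length $5\rho(T)$ contains fewer than $9N/40$ of the numbers $H\Pi_+\xi_m(T)$.

(d) $|\Pi\xi(0)|^2\le\delta$.

We use Hoeffding's inequality: a sum of at most $N$ independent indicators deviates from its mean by at least $x$ in a given direction with probability at most $e^{-2x^2/N}$.

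For (a), condition on blocks $1,\dots,j$. The four groups are then fixed, and the remaining words, of length $p\le p_0$, are independent and uniform. Each count has mean within $2^{-p}\le\eta n_0/2$ of $n_0$. It therefore violates balance with probability at most $2\exp(-\eta^2N4^{-p}/32)$. There are at most $4dTN^22^{p_0}$ counts, so the total failure probability tends to zero as $d\to\infty$.

For (b), condition on blocks $1,\dots,j-1$. The entries of $\tilde f^j(t)$ are then independent. Each contains a sum of 400 fresh signs with a common coefficient of modulus at least $\rho(t)/\sqrt2$. An interval of length $5\rho(t)$ contains at most four values of this term, each of probability at most $1/20$. So each entry falls in any given such interval with probability at most $1/5$.

It suffices to test intervals whose left endpoint is an entry. Conditioning on that entry and applying Hoeffding's inequality bounds the failure probability by $Ne^{-N/1250}$ for each pair $(j,t)$. The sum over all pairs tends to zero.

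The same argument proves (c) using block $d+1$, because $\Pi_+v_i=v_i$. Finally, (d) has probability at least $1/2$ by Markov's inequality. Fix signs satisfying (a)–(d).

*Step 3: the run is a closed-loop solution.* Let $t^*$ be the stopping time of the run or the time at which its energy reaches $2d^{2r-1}\delta$, whichever comes first. On $[0,t^*]$ the energy is at most $\bar cNd^{2r}$. Also $|\xi_m(0)|\le\bar cd$ and $e^{\|F\|T}\le d^{\bar c}$. Since $D=0$, Cauchy–Schwarz shows that within one grid interval each output changes by at most
$$d^{\bar c}N^{-1/2}\le\eta .$$

By (a), Lemma 4 applies throughout each grid interval, with $f,h,\rho$ frozen at its left endpoint. It gives a topology with $L(t)y(t)=w(t)$ on $[0,t^*)$. Set $L=\Pi$ afterwards. By (3), the energy up to $t^*$ is at most $\gamma\delta\le d^{2r-1}\delta$. Hence $t^*$ is the stopping time, and (3) applies to the whole run.

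*Step 4: the cost.* Suppose the run reaches $T$. By (c), at least half of the numbers $H\Pi_+\xi_m(T)$ are farther than $2\rho(T)$ from their mean. Lemma 1 and (3) give
$$\gamma\delta\ge V(\xi(T))\ge cNe^{2aT}\ge cNd^{2r}.$$

Otherwise all $d$ rounds end before $T$. At $t=t_{j+1}$, at least $N/4$ entries of $f^j(t)$ lie in an interval of length $3\rho(t)$. Enlarge it by $\rho(t)$ on each side and apply (b). At least $N/40$ agents must satisfy
$$|f^j_m(t)-\tilde f^j_m(t)|=\Big|\int_{t_j}^{t_{j+1}}He^{F(t_{j+1}-t')}Gu_m(t')\,dt'\Big|>\rho(t_{j+1}).$$
In particular, $\tau_j=t_{j+1}-t_j>0$. On $[0,1]$ we have $|He^{Ft}G|\le\bar c\,t^{r-1}$. Hence a round with $\tau_j\le1$ costs at least
$$cNe^{2at_{j+1}}\tau_j^{-(2r-1)}=cN\big(e^{-\theta t_{j+1}}\tau_j\big)^{-(2r-1)},\qquad\theta=\frac{2a}{2r-1}.$$
There are $d'\ge d-T\ge d/2$ such rounds, and
$$\sum_je^{-\theta t_{j+1}}\tau_j\le\int_0^\infty e^{-\theta t}dt=1/\theta.$$
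By Jensen's inequality their total cost is at least $cNd'(\theta d')^{2r-1}$.

In both cases $\gamma\delta\ge cNd^{2r}$. Since $\delta\le\bar cNd$, it follows that $\gamma\ge cd^{2r-1}$. ∎

Theorem 1 reaches the order $\sigma^{2r-1}$ only when $N$ is exponential in $\sigma$. For first-order agents, a polynomial loss already occurs when $N$ is proportional to $\sigma$.

**Theorem 2.** For the agent $\dot\xi_m=a\xi_m+u_m$, $y_m=\xi_m$ with $a>0$, if $N\ge2$ and $\sigma\ge72N$, then
$$\gamma_N(\sigma)\ge a\lfloor\sqrt N\rfloor/256 .$$
Topologies whose graphs are weighted trees suffice.

*Proof.* Put $n=\lfloor\sqrt N\rfloor$ and $\delta=64(n+1)$, and use $\Phi_\delta$ for a protocol meeting the budget $\gamma$. Write
$$\chi(t)=e^{-at}\xi(t)=\xi(0)+\varphi(t),\qquad\varphi(t)=\int_0^te^{-at'}u(t')\,dt'.$$
By Cauchy–Schwarz, the energy is at least $2a$ times the squared length of the path $\varphi$. The same holds for each agent separately.

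Split the agents into a positive and a negative team, each of size at least $\lfloor N/2\rfloor$. Initial states are decided during the run. Each team has one *hub*, whose initial state is $8$ or $-8$ according to its team. All other agents start undecided.

An event occurs at time 0, and whenever some $\varphi_m$ has changed by 1 since the preceding event. At an event, first assign initial state 0 to each undecided agent with $|\varphi_m|\ge1$. Then retire each hub with $|\varphi_m|\ge2$. Stop if at least $n$ hubs have retired, or if a retiring hub has no undecided teammate. Otherwise replace each retiring hub by an undecided teammate, assigning it the initial state $\pm8$ of its team. Between events, the hubs have $\chi$-values in $[5,11]$ and $[-11,-5]$.

Until the next event, prescribe the following flows.

- An undecided positive agent sends 8 to the negative hub. An undecided negative agent receives 8 from the positive hub.
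- A decided non-hub with value $\bar\chi_m\ge0$ at the event sends $8+\bar\chi_m$ to the negative hub. If $\bar\chi_m<0$, it receives $8+|\bar\chi_m|$ from the positive hub.
- The positive hub sends $8N$ to the negative hub.

Feed the protocol $6e^{at}$ times the vector of net outflows. This signal does not depend on the undecided states.

However those states are later decided, the signal equals $L(t)y(t)$ when each edge has weight six times its flow divided by the difference of its endpoint $\chi$-values. For the three kinds of edge, these differences lie in
$$[3,21],\qquad[\,|\bar\chi_m|+4,\ |\bar\chi_m|+12\,],\qquad[10,22].$$
Hence $2L_0\le L\le18L_0$, where $L_0$ is the Laplacian of the same tree with leaf weights 1 and central weight $N$. Comparing each entry of a vector with the midpoint of its two hub entries gives $\Pi\le2L_0$, and the degree bound gives $L_0\le4N\Pi$. So $\Pi\le L\le72N\Pi$.

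At any finite time we may assign 0 to all undecided agents. At most $n+1$ initial states are nonzero, so (3) applies. It bounds the length of $\varphi$, and hence the number of events. The run must stop, because otherwise the last two hubs stay apart and $V(\xi(t))\to\infty$.

If a team is exhausted, each of its members has moved by at least 1, and the energy is at least $2a\lfloor N/2\rfloor$. If $n$ hubs have retired, at least $n/2$ belong to one team. Each of these moved by at least 1, during disjoint time intervals, so the energy is at least $2a(n/2)^2$. In either case $\gamma\delta\ge an^2/2$, which gives $\gamma\ge an/256$. ∎

## V. Design of exchange-free protocols

In the following protocol each agent uses only its own measurement. It first moves its output to agree with its neighbors, then reads its own disagreement state from that motion.

**Theorem 3.** There are periodic linear protocols, identical for all agents and independent of $N$, in which $u_m$ depends only on $w_m$, with the following properties.

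(i) If $r\ge1$, the budget $\bar c\,\sigma^{2r-1}$ is met.

(ii) If $r=0$, any budget $\gamma>\gamma_0$ is met by a protocol that is also independent of $\sigma$.

*Proof.* Fix $\varepsilon\in(0,1/2]$ and put $K=K_\varepsilon$. A period $T_0\ge2$ and a gain $g\ge1$ are chosen below. Protocol states are reset to zero at the start of each period, and time is measured from that start. Put $\xi^0=\Pi\xi(0)$ and $R=|\xi^0|$.

*Probing on $[0,\varepsilon]$.* Agent $m$ computes $S_m(t)=\int_0^tw_m\,dt'$. For $r\le1$ it sets $\phi_m=-gS_m$. For $r\ge2$ it solves
$$\Big(1+\frac1\mu\frac d{dt}\Big)^{r-1}\phi_m=-gS_m,\qquad\mu=2rg\sigma,$$
with zero initial conditions. Let $b=D$ if $r=0$ and $b=HF^{r-1}G$ otherwise. The agent applies
$$u_m=\frac{b^\top}{bb^\top}\big(\phi_m^{(r)}-HF^r\zeta_m\big),\qquad\dot\zeta_m=F\zeta_m+Gu_m,\qquad\zeta_m(0)=0. \tag{5}$$
The map $w_m\mapsto\phi_m^{(r)}$ is proper, and strictly proper when $r=0$, so the loop is well posed. The zero-state output response to (5) is $\phi_m$.

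Since $\mathbf 1^\top w=0$, all protocol signals have zero mean over agents. Therefore
$$\Pi y=y^0+\phi,\qquad y^0(t)=He^{Ft}\xi^0 .$$
Let $\mathcal D(t)=\int_0^tw^\top y\,dt'$. For $L^2$ norms on $[0,t]$,
$$\|\Pi y\|^2\le\mathcal D(t),\qquad\|w\|^2\le\sigma\mathcal D(t). \tag{6}$$

The map $w\mapsto\phi+gS$ vanishes for $r\le1$. For $r\ge2$ it has transfer function $(g/\mu)\sum_{i=1}^{r-1}(1+s/\mu)^{-i}$, whose $L^2$ gain is at most $1/(2\sigma)$. Hence
$$\int_0^tw^\top\phi\,dt'\le\tfrac12\mathcal D(t)-\tfrac g2|S(t)|^2 .$$
Integrating $w^\top y^0$ by parts now gives
$$\tfrac12\mathcal D(t)+\tfrac g2|S(t)|^2\le S(t)^\top y^0(t)-\int_0^tS^\top\dot y^0\,dt'\le\bar cR\max_{[0,\varepsilon]}|S| .$$
It follows that
$$\max_{[0,\varepsilon]}|S|\le\bar cR/g,\qquad\mathcal D(\varepsilon)\le\bar cR^2/g. \tag{7}$$

System (5) is a fixed linear system on an interval of length at most 1, so $\|u\|+|\zeta(\varepsilon)|\le\bar c\|\phi^{(r)}\|$. For $r\ge1$, the map $w\mapsto\phi^{(r)}$ has gain at most $g(2rg\sigma)^{r-1}$. By (6) and (7),
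$$\|u\|^2+|\zeta(\varepsilon)|^2\le\begin{cases}\bar c\,(g\sigma)^{2r-1}R^2,&r\ge1,\\ \bar c\,\varepsilon R^2,&r=0.\end{cases} \tag{8}$$

*Estimation.* Let $W=\int_0^\varepsilon e^{F^\top t}H^\top He^{Ft}dt>0$. Agent $m$ computes
$$\hat\xi_m=-W^{-1}\int_0^\varepsilon e^{F^\top t}H^\top\phi_m(t)\,dt .$$
Since $\phi=\Pi y-y^0$, (6) and (7) give
$$|\hat\xi-\xi^0|\le\bar c\,\|W^{-1}\|R/\sqrt g. \tag{9}$$

*Steering on $[\varepsilon,T_0)$.* The state $\zeta_m(\varepsilon)$ lies in the reachable subspace. Let $u_m^\circ$ be the least-energy input supported on $[\varepsilon,\varepsilon+1]$ that returns it to zero. It is linear in $\zeta_m(\varepsilon)$, and $\|u^\circ\|\le\bar c|\zeta(\varepsilon)|$. Apply
$$u_m(t)=u_m^\circ(t)+Ke^{(F+GK)(t-\varepsilon)}e^{F\varepsilon}\hat\xi_m .$$
By superposition,
$$\Pi\xi(T_0)=e^{FT_0}(\xi^0-\hat\xi)+e^{(F+GK)(T_0-\varepsilon)}e^{F\varepsilon}\hat\xi .$$
Choose first $T_0$ and then $g$ large. By (9), this gives $|\hat\xi-\xi^0|\le\varepsilon R$ and $|\Pi\xi(T_0)|\le\varepsilon R$. Neither choice depends on $N$ or $\sigma$.

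Within a period, $|\Pi\xi(t)|$ is bounded by a fixed multiple of $R$. When $r=0$, the same is true of $|u(t)|$ by (7). Thus $\Pi y\to0$. An energy bound $\gamma'R^2$ for one period gives the budget $\gamma'/(1-\varepsilon^2)$.

For $r\ge1$, take $\varepsilon=1/2$ and use (8) to obtain (i). For $r=0$, the square root of one period's energy is at most
$$\Big(\|P_\varepsilon\|^{1/2}\|e^{F\varepsilon}\|(1+\varepsilon)+\bar c\sqrt\varepsilon\Big)R .$$
The factor in parentheses tends to $\gamma_0^{1/2}$ as $\varepsilon\downarrow0$, which proves (ii). ∎

Lemma 1 and Theorems 1 and 3 give the main conclusion.

**Corollary 1.** For single-output agents satisfying the standing assumption, and every $\sigma\ge1$,
$$c\,\sigma^{2r-1}\le\sup_{N\ge2}\gamma_N(\sigma)\le\bar c\,\sigma^{2r-1}\qquad\text{if }r\ge1,$$
while $\gamma_N(\sigma)=\gamma_0$ for every $N\ge2$ if $r=0$.

## VI. Examples

**Example 1** (*First-order agent*). Let $\dot\xi_m=a\xi_m+u_m$ and $y_m=\xi_m$. Initial states and outputs coincide, and $\gamma_0=2a$. For protocol (2) with $K_u=-2a$ and $K_z=-g$, where $g>a$, completing the square gives
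$$J_{\rm e}=2a|\Pi\xi(0)|^2+4a^2\int_0^\infty|\Pi(\xi-z)|^2dt\le\frac{2ag}{g-a}|\Pi\xi(0)|^2 .$$
So exchange allows every budget above $2a$.

Without exchange, take $u=-kw$ with $k=a(\sigma+1)/\sigma$, and put $\gamma=a(\sigma+1)^2/(2\sigma)$. For $1\le\lambda\le\sigma$,
$$k^2\lambda^2+2\gamma(a-k\lambda)=k^2(\lambda-1)(\lambda-\sigma)\le0,$$
so this static protocol meets the budget $\gamma$. By Theorem 1, no exchange-free protocol improves on it by more than a constant factor for all $N$.

**Example 2** (*Static mode*). Add the equation $0=\nu_m-u_m$ to the preceding agent, and let $y_m=\xi_m+D\nu_m$ with $D\ne0$. Then $r=0$, and $\gamma_N(\sigma)=2a$ for all $N\ge2$ and all $\sigma$.

**Example 3** (*Second-order agents*). For the inverted pendulum $\ddot y_m=y_m+u_m$, the least size-independent budget without exchange is $\Theta(\sigma^3)$. For a minimal realization of the non-minimum-phase transfer function $(s-2)/(s^2-1)$, it is $\Theta(\sigma)$. With exchange, both are bounded in $\sigma$.

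## VII. Conclusions

For unstable single-output agents of relative degree $r\ge1$, the exchange of protocol states in [1] cannot be removed while keeping a budget independent of the network. Its removal raises the least size-independent budget from order one to order $\sigma^{2r-1}$, and nonlinear or centralized processing of the measurements does not change this order. Static modes that feed the input through to the output remove the loss.

The lower bounds use weighted topologies with no prescribed dwell time, and their constants were not optimized. The upper bounds assume exact models and measurements. The precise dependence on $N$ for $r\ge1$, and the case of several outputs, are not settled here.

## References

[1] J. Xi, C. Wang, X. Yang and B. Yang, "Limited-budget output consensus for descriptor multiagent systems with energy constraints," arXiv:1909.08345.

[2] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, 2009.

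[3] Z. Li, Z. Duan, G. Chen and L. Huang, "Consensus of multiagent systems and synchronization of complex networks: A unified viewpoint," *IEEE Trans. Circuits Syst. I*, vol. 57, 2010.

[4] T. Yang et al., "Synchronization in time-varying networks of non-introspective agents without exchange of controller states," *Proc. American Control Conference*, 2014.

[5] A. A. Stoorvogel, A. Saberi and D. Nojavanzadeh, "Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances," arXiv:2602.10523.

[6] J. Thunberg and X. Hu, "Optimal output consensus for linear systems: A topology free approach," arXiv:1510.04335.

[7] H. Zhang and X. Hu, "Consensus control for linear systems with optimal energy cost," arXiv:1612.00316.

[8] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," arXiv:1112.4011.

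[9] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] C. Guille-Escuret, B. Goujaud, A. Ibrahim and I. Mitliagkas, "Gradient descent is optimal under lower restricted secant inequality and upper error bound," arXiv:2203.00342.

[11] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[12] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[13] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903.

[14] J. E. Dennis and J. J. Moré, "Quasi-Newton methods, motivation and theory," *SIAM Review*, vol. 19, 1977.
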